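\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}

\newcommand{\wb}{w_{\mathrm{base}}}
\newcommand{\POL}{\mathsf{POL}}
\newcommand{\OPT}{\mathsf{OPT}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{obs}{Observation}

\begin{document}
\title{\Large Tight Rates for Power Optimization in CPSs with Unknown\\ Delay-Workload Dependence and a Known Delay Ceiling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many cyber-physical systems, a slow iteration leaves more work for the next one. An, Yang, and Ha modeled this effect by a nondecreasing function $W$. They proved that a policy with full knowledge of $W$ can make its excess over the optimal average power tend to zero as the number $n$ of iterations grows.

We show that knowledge of $W$ can be replaced by a single number, a \emph{ceiling}: a safe delay from which the best operating points can be regained at full speed. Given a ceiling, and provided that the optimal long-run speed is below the maximum, our policies meet every deadline for every nondecreasing $W$. The excess is $O(\log n/(n\log\log n))$ if each workload is revealed when its iteration starts. It is $O(\log n/n)$ if each workload is revealed only on completion and the policy may then wait. When $W$ is known, it is $O(1/n)$ and no ceiling is needed. For every strictly convex power function, all three rates are optimal in the worst case, and neither the ceiling nor the ability to wait can simply be dropped.
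\end{abstract}

\section{Introduction}

A cyber-physical system (CPS) computes with a picture of its surroundings, and that picture ages while the computation runs. An object tracker that spends longer on one frame, for instance, has a wider region to search in the next. Lowering the processor speed therefore saves power now and creates work later.

An, Yang, and Ha~\cite{AYH} formalized this trade-off. In their model, an iteration of delay $t$ is followed by one of workload $W(t)$, and no delay may exceed a deadline $T$. Their main result~\cite[Theorems~1 and~3]{AYH} is that steering the system toward the reachable delay with the least ratio $W(t)/t$ is \emph{asymptotically optimal}. This means that the \emph{error}, the average power over $n$ iterations minus the optimum for that horizon, tends to zero.

Their policy needs all of $W$ at design time, and their experiments show how much this matters. With a coarse profile of $W$, the policy converges to a suboptimal power. Of two heuristics that use no profile, one misses a deadline and the other stays about $70\%$ above the optimum. They regard a full characterization of the workload as unavoidable under hard deadlines, and propose learning it at run time as a direction for soft real-time systems.

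It turns out that $W$ can be learned at run time under hard deadlines, as long as the policy is told how far it may slow down. We call such a delay a \emph{ceiling} (Definition~\ref{def:ceil}). Often it carries no extra information: $T$ itself is a ceiling whenever $W$ is continuous, has a single fixed point, and satisfies $W(T)<T$.

We work with the deterministic, nondecreasing, possibly discontinuous relations of~\cite{AYH}, in the nontrivial case where the optimal long-run speed is below the maximum. Our contributions are the following.
\begin{itemize}
\item If $W$ is known, error $O(1/n)$ is achievable (Theorem~\ref{thm:inf}).
\item If only a ceiling is known and each workload is revealed at the start of its iteration, one policy meets all deadlines and has error $O\bigl(\frac{\log n}{n\log\log n}\bigr)$ (Theorem~\ref{thm:prev}).
\item If only a ceiling is known and each workload is revealed on completion, as it is for the heuristics of~\cite{AYH}, one policy meets all deadlines and has error $O\bigl(\frac{\log n}{n}\bigr)$ (Theorem~\ref{thm:blind}). It sometimes waits after finishing its work.
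\item For every strictly convex power function, each of these rates has a matching worst-case lower bound (Theorem~\ref{thm:lb}).
\end{itemize}
The two learning policies are deterministic, store a constant number of values, and use neither the power function nor the horizon.

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:inf}--\ref{sec:blind} treat the three cases in order of decreasing information, and Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:ass} shows that asymptotic optimality itself is lost without a ceiling or, in the last case, without waiting.

\subsection{Related Work}

Delay-workload dependence was studied by Yang and Ha~\cite{YH15,YH16}. The closest work is~\cite{AYH}, from which we take the model, the target speed, and the convexity bound on the optimum. No rate is stated there, although $O(1/n)$ can be read from the proof for continuous $W$. Theorem~\ref{thm:inf} is a small refinement of their general policy, included as a baseline. We know of no earlier guarantee in this model for unknown $W$, and of no earlier lower bound on the rate.

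Minimizing $W(t)/t$ from exact evaluations is a problem in univariate global optimization. Our search step is a multiplicative, one-sided form of Evtushenko's covering method~\cite{Evt}, which scans an interval with steps determined by the best value seen. Monotonicity takes the place of a Lipschitz condition, as it does in posted pricing~\cite{KL,KLM}. For Lipschitz functions that can be queried freely, Gokcesu and Gokcesu~\cite{GG} obtained logarithmic cumulative regret, and Ozaki and Liu~\cite{OL} reduced it to a constant. The analogue here would be error $O(1/n)$. Theorem~\ref{thm:lb}(b) rules this out even for $1$-Lipschitz $W$, because moving between delays costs energy. Movement costs have been studied for adversarial bandits~\cite{KLM}, where regret is polynomial. The proof of Theorem~\ref{thm:lb}(b) combines the standard device of a hidden dip with the division into epochs used for batched bandits~\cite{PRCS,GHRZ}.

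\section{Problem Formulation}\label{sec:model}

\subsection{Model}

\paragraph*{Systems and traces}
A system consists of a deadline $T$, a power function $P:[0,1]\to\mathbb R_+$, a relation $W:(0,T]\to[\wb,\infty)$ with $\wb>0$, and an initial workload $w_1\in[\wb,T]$. The function $P$ is nondecreasing, convex, and continuous, and $W$ is nondecreasing.

Iteration $i$ has a speed $s_i\in(0,1]$ and a delay $t_i\ge w_i/s_i$. It consumes energy $t_iP(s_i)$ and produces the workload $w_{i+1}=W(t_i)$. A trace is \emph{feasible} if all its delays are at most $T$. We write $\POL(n)$ for the average power $\sum_{i\le n}t_iP(s_i)/\sum_{i\le n}t_i$ of a policy, and $\OPT(n)$ for the infimum of this quantity over feasible traces of length $n$.

An iteration with $t_i>w_i/s_i$ is said to \emph{wait}; this possibility also appears in~\cite[Sections~2.1.3 and~6.3]{AYH}. We charge waiting at the running power $P(s_i)$. It does not affect $\OPT(n)$, since lowering the speed to $w_i/t_i$ gives the same delays at no greater cost.

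\paragraph*{Target speed}
Let $R\subseteq[\wb,T]$ be the set of \emph{reachable} delays, those that occur in some finite feasible trace. If $t\in R$, then $[t,T]\subseteq R$. Put
\[
\sigma(t):=\frac{W(t)}{t},\qquad \hat s:=\inf_{t\in R}\sigma(t)>0 .
\]
If $\hat s>1$, no infinite trace is feasible. If $\hat s=1$, every infinite feasible trace is asymptotically optimal, by~\eqref{eq:jensen} below and the continuity of $P$. \emph{We assume $\hat s<1$ throughout.}

\paragraph*{Information}
An \emph{informed} policy knows $W$ and $w_1$. A \emph{preview} policy knows neither, but sees $w_i$ before it chooses $s_i$. A \emph{blind} policy learns $w_i$ only when that work is complete, and then decides how long to wait.

\subsection{Ceilings}

\begin{defn}[Ceiling]\label{def:ceil}
Let $H\in R$ satisfy $W(H)<H$. Let $u_0:=H$ and $u_{j+1}:=W(u_j)$ be the delays obtained by running at full speed from $H$. We call $H$ a \emph{ceiling} if the delays spanned by this descent approach the target speed. That is,
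\[
\inf\{\sigma(t)\mid u_j\le t\le H\text{ for some }j\}=\hat s .
\]
\end{defn}

The sequence $(u_j)$ is nonincreasing, lies in $R$, and has a limit of at least $\wb$. Any $t^*\in R$ with $\sigma(t^*)=\hat s$ is a ceiling, but much cruder choices also work.

\begin{obs}[Finding a ceiling]
Suppose that $W$ is continuous.
\begin{enumerate}
\item[(i)] If $t^*\in R$ and $\sigma(t^*)=\hat s$, then every $H\in[t^*,T]$ such that $W(t)<t$ on $[t^*,H]$ is a ceiling.
\item[(ii)] If $W(T)<T$ and $W$ has only one fixed point $t_0$, then $T$ is a ceiling.
\end{enumerate}
\end{obs}
\begin{proof}
The limit of $(u_j)$ is a fixed point of $W$. In (i) it must lie below $t^*$. In (ii) it equals $t_0$, so the descent spans $(t_0,T]$. Since $W(t)>t$ for $t<\wb$, continuity gives $\sigma\ge1>\hat s$ on $(0,t_0]$.
\end{proof}

Our bounds involve three parameters of a ceiling, none of which the policies know. The first is $\Lambda:=\ln(H/\wb)$. The second is the \emph{depth}
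\[
m:=1+\max\{j\ge0\mid u_{j+2}/u_j\le u_1/u_0\}.
\]
The maximum exists because $j=0$ qualifies and $u_{j+2}/u_j\to1>u_1/u_0$. The third is the number $N_0$ of full-speed iterations, from the start and without waiting, until some delay is at most $H$. By monotonicity, these delays are termwise no larger than those of a feasible trace that reaches $H$. Hence $N_0$ is finite and these iterations are feasible. If $w_1\le H$, then $N_0=1$.

\begin{obs}[A finite descent suffices]\label{obs:depth}
We have $\inf_{u_m\le t\le H}\sigma(t)=\hat s$.
\end{obs}
\begin{proof}
If $j\ge m$ and $t\in[u_{j+1},u_j]$, then $\sigma(t)\ge u_{j+2}/u_j>\sigma(H)$. Such delays do not affect the infimum in Definition~\ref{def:ceil}.
\end{proof}

\subsection{Problem Statement}

\begin{quote}
For informed policies, and for preview and blind policies that are given a ceiling, determine how fast the error $\POL(n)-\OPT(n)$ can tend to zero when no deadline may be missed and $n$ is not known in advance.
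\end{quote}

\section{Power Optimization: the Informed Case}\label{sec:inf}

\subsection{Preliminaries}

All our upper bounds go through a quantity that does not involve $P$. Write $x_+:=\max\{x,0\}$. The \emph{overspeed} of iteration $i$ is $(s_i-\hat s)_+$, and $E_n$ denotes the total overspeed of the first $n$ iterations. The overspeed of an iteration is at most $1$. Since $\ln x\ge1-1/x$, we also have
\begin{equation}\label{eq:log}
(s-\hat s)_+\le\bigl(\ln(s/\hat s)\bigr)_+\qquad\text{for }0<s\le1 .
\end{equation}
Let $\lambda:=(P(1)-P(\hat s))/(1-\hat s)$.

\begin{lemma}[From overspeed to power]\label{lem:over}
Every feasible trace satisfies
\[
\POL(n)-\OPT(n)\le\frac{\lambda T}{n\wb}(E_n+1).
\]
\end{lemma}
\begin{proof}
Every chord of $P$ with an endpoint at $\hat s$ has slope in $[0,\lambda]$. Since all delays lie in $[\wb,T]$, this gives $\POL(n)\le P(\hat s)+\lambda TE_n/(n\wb)$.

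For the optimum we argue as in~\cite[Lemma~2]{AYH}. Take any feasible trace of length $n$, and let $S:=\sum_it_i$. By Jensen's inequality its average power is at least $P(\bar s)$, where
\begin{equation}\label{eq:jensen}
\bar s:=\frac1S\sum_{i\le n}w_i\ \ge\ \frac1S\sum_{i<n}\hat st_i\ \ge\ \hat s-\frac{T}{n\wb}.
\end{equation}
Hence $\OPT(n)\ge P(\hat s)-\lambda T/(n\wb)$.
\end{proof}

\subsection{Analysis}

\begin{thm}[Rate with a known relation]\label{thm:inf}
Every system with $\hat s<1$ has a feasible informed policy with bounded total overspeed. In particular, $\POL(n)-\OPT(n)=O(1/n)$.
\end{thm}
\begin{proof}
We use the general policy of~\cite{AYH} with a rapidly converging target sequence. Choose a convergent sequence $\tau_0,\tau_1,\ldots$ in $R$ with $\sigma(\tau_i)\to\hat s$. Its limit is positive, so after passing to a subsequence we have
\[
\ln(\sigma(\tau_i)/\hat s)+|\ln(\tau_i/\tau_{i+1})|\le2^{-i}\ln(1/\hat s)\qquad\text{for all }i\ge0 .
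\]
Follow a finite feasible trace to $\tau_0$, and then use the delays $\tau_1,\tau_2,\ldots$. The speed $s=W(\tau_i)/\tau_{i+1}$ satisfies $\ln(s/\hat s)\le2^{-i}\ln(1/\hat s)$. Thus $s\le1$, and the overspeeds are summable by~\eqref{eq:log}.
\end{proof}

\section{Power Optimization: the Preview Case}\label{sec:prev}

\subsection{Overview}

At a fixed speed $s$, the delay evolves by the monotone map $t\mapsto W(t)/s$. It can therefore never climb past a delay whose ratio $\sigma$ is at most $s$. Our policy runs slightly slower than the best ratio it has seen and lets the delay rise to the ceiling, so that no much better operating point can be skipped. It then descends at full speed and repeats the search with a finer tolerance.

Each descent has a constant cost, which favors refining the tolerance quickly. On the other hand, refining by a factor of $k$ can make a single climb cost about $k$. The main point of the analysis is that each part of the delay range can cause this larger cost in only two rounds. We can thus afford the tolerance $1/k!$ in round $k$.

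\subsection{Proposed Policy}\label{sec:sched}

We first describe the delays, for a general sequence of tolerances $\delta_1,\delta_2,\ldots$ whose reciprocals are positive integers. A \emph{sprint of length $d$} consists of $d+1$ iterations with delays $u_0,\ldots,u_d$. It needs no knowledge of $W$: the first delay is $H$, and each later delay equals the current workload.

The policy keeps an estimate $d$ of the depth, a \emph{record delay} $\tau$, and the \emph{record} $\rho=\sigma(\tau)$. It starts at full speed and continues until some delay is at most $H$. It then performs rounds $k=1,2,\ldots$, each with the following phases.
\begin{enumerate}
\item \emph{Survey} (only if $k\in\{1,2,4,8,\ldots\}$). Perform a sprint of length $k+1$ and set
\[
d:=1+\max\{j\le k-1\mid u_{j+2}/u_j\le u_1/u_0\}.
\]
If $k=1$, also set $\tau:=H$ and $\rho:=u_1/u_0$.
\item \emph{Climb.} Perform a sprint of length $d$, and put $x_0:=u_d$. \emph{Step} $j=0,1,\ldots$ is the iteration that follows the delay $x_j$, so its workload is $W(x_j)$. If $\sigma(x_j)<\rho$, set $\tau:=x_j$ and $\rho:=\sigma(x_j)$. Let $\rho_j$ be the record after this test, and give the step the delay
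\begin{equation}\label{eq:step}
x_{j+1}:=\min\bigl\{H,\ e^{\delta_k}W(x_j)/\rho_j\bigr\}.
\end{equation}
The climb ends with the first step whose delay is $H$.
\item \emph{Rest.} Perform a sprint of length $d$, followed by $1/\delta_k$ iterations of delay $\tau$.
\end{enumerate}
The \emph{proposed preview policy} follows this schedule with $\delta_k:=1/k!$ and the speeds $s_i:=w_i/t_i$. It never waits.

\subsection{Analysis}

\begin{thm}[Rate of the preview policy]\label{thm:prev}
On every system with $\hat s<1$ and a given ceiling, the proposed preview policy is feasible and has error $O\bigl(\frac{\log n}{n\log\log n}\bigr)$. More precisely,
\[
\POL(n)-\OPT(n)\le\frac{\lambda T}{n\wb}\Bigl(C+(2m+4\Lambda+12)\max\{k\mid(k-1)!\le n\}\Bigr),
\]
where $C$ depends only on $N_0$, $m$, and $\Lambda$.
\end{thm}

\subsubsection{Properties of the schedule}

The next three lemmas hold for any fixed sequence of tolerances. Let $k_0$ be the least power of two that is at least $m$. The estimate $d$ never decreases, lies in $[1,m]$, and equals $m$ from round $k_0$ on. The record never increases, so it stays below $1$.

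Let $L$ denote the number of steps in a climb of round $k$, so that $x_L=H$. Since $\rho_j\le\sigma(x_j)$, rule~\eqref{eq:step} gives
\begin{equation}\label{eq:prog}
x_{j+1}\ge e^{\delta_k}x_j\quad\text{whenever }x_{j+1}<H,\qquad\text{and hence}\qquad L\le\Lambda/\delta_k+1 .
\end{equation}

\begin{lemma}[Feasibility]\label{lem:feas}
The schedule satisfies $w_i\le t_i\le T$ for all $i$.
\end{lemma}
\begin{proof}
The first $N_0$ iterations were treated in Section~\ref{sec:model}. From iteration $N_0$ on, every delay is at most $H$. Every later workload is thus at most $W(H)<H$, so the delay $H$ is always allowed. The other iterations of a sprint have $t_i=w_i$. In a climb, $e^{\delta_k}W(x_j)/\rho_j\ge W(x_j)$. In a rest, $\tau\ge u_d$ because $d$ never decreases. The workloads after its sprint are therefore $W(u_d)\le u_d\le\tau$ and then $W(\tau)=\rho\tau<\tau$.
\end{proof}

This proof does not use the infimum condition of Definition~\ref{def:ceil}. The deadlines are therefore met for any $H\in[w_1,T]$ with $W(H)<H$, an inequality that one measurement can confirm.

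All scheduled delays are reachable, so $\rho\ge\hat s$ at all times. Put $\Delta(t):=\ln(\sigma(t)/\hat s)$ and, within a climb, $\epsilon_j:=\ln(\rho_j/\hat s)\ge0$.

\begin{lemma}[Covering]\label{lem:cover}
In the climb of round $k$, every $t\in[x_j,x_{j+1}]$ satisfies $\Delta(t)\ge\epsilon_j-\delta_k$. If $k\ge k_0$, then $\ln(\rho/\hat s)\le\delta_k$ from the end of this climb on.
\end{lemma}
\begin{proof}
Monotonicity and~\eqref{eq:step} give $\sigma(t)\ge W(x_j)/x_{j+1}\ge\rho_je^{-\delta_k}$. For $k\ge k_0$ the intervals $[x_j,x_{j+1}]$ cover $[u_m,H]$, so the second claim follows from Observation~\ref{obs:depth}.
\end{proof}

Call round $k$ \emph{late} if $k\ge k_0+2$; in particular, $k\ge3$. Let $K$ be the number of rounds begun in the first $n$ iterations. If $K\ge2$, the rest of round $K-1$ is complete, so
\begin{equation}\label{eq:K}
1/\delta_{K-1}\le n .
\end{equation}

\begin{lemma}[Overspeed outside the late climbs]\label{lem:rest}
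Suppose that, of the last $1/\delta_k$ iterations of each round $k$, all but the first run at speed $\rho$. Then the iterations other than the steps of late climbs contribute at most $C'+(2m+10)K$ to $E_n$. For fixed tolerances, $C'$ depends only on $N_0$, $m$, and $\Lambda$.
\end{lemma}
\begin{proof}
By~\eqref{eq:prog} and $k_0<2m$, the number of iterations before the first late round is bounded by such a constant $C'$. The survey of round $k$ has $k+2\le3k$ iterations, so all surveys together have at most $6K$. The other two sprints of a late round have $2m+2$ iterations in total. Of its last $1/\delta_k$ iterations, the first contributes at most $1$. Each of the others contributes at most $\delta_k$, by Lemma~\ref{lem:cover} and~\eqref{eq:log}.
\end{proof}

\subsubsection{Overspeed of the climbs}

\begin{lemma}[Amortized cost of climbing]\label{lem:amort}
Under the proposed preview policy, the steps of the late climbs in rounds up to $K$ have total overspeed at most $(4\Lambda+2)K$.
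\end{lemma}
\begin{proof}
The first and last steps of these climbs contribute at most $2K$. Consider any other step, say step $j$ of round $k$ with $1\le j\le L-2$. Its speed is $\rho_je^{-\delta_k}$. By~\eqref{eq:log} its overspeed is at most $\epsilon_j$, and by Lemma~\ref{lem:cover},
\begin{equation}\label{eq:eps}
\epsilon_j\le\delta_{k-1}=k\delta_k .
\end{equation}
We measure intervals of delays by $dt/t$, so that $[\wb,H]$ has measure $\Lambda$. The step advances by
\[
\ell_j:=\ln(x_{j+1}/x_j)=\Delta(x_j)-\epsilon_j+\delta_k\ \ge\ \delta_k .
\]
Call the step \emph{long} if $\ell_j\ge\epsilon_j/2$, and \emph{short} otherwise.

\emph{Long steps.} The advances of one climb sum to at most $\Lambda$. Long steps thus contribute at most $2\Lambda$ per round, and $2\Lambda K$ in total.

\emph{Short steps.} Here $\epsilon_j>2\ell_j\ge2\delta_k$. Assign to the step the interval $I:=(x_je^{-\delta_k},x_j]$, of measure $\delta_k$. By~\eqref{eq:prog} we have $I\subseteq(x_{j-1},x_j]$, so the intervals assigned in one round are disjoint. Let $t\in I$. Lemma~\ref{lem:cover}, applied to step $j-1$, gives
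\[
\Delta(t)\ge\epsilon_{j-1}-\delta_k\ge\epsilon_j-\delta_k>\delta_k .
\]
In the other direction, $W(t)\le W(x_j)$ and $k\ge3$ give
\[
\Delta(t)\le\Delta(x_j)+\delta_k=\ell_j+\epsilon_j<\tfrac32\epsilon_j\le\tfrac32\delta_{k-1}<\delta_{k-2}.
\]
A fixed $t$ satisfies $\delta_k<\Delta(t)<\delta_{k-2}$ for at most two values of $k$. Hence the measures of the assigned intervals, summed over \emph{all} rounds, total at most $2\Lambda$. By~\eqref{eq:eps}, the overspeed of a short step is at most $K$ times the measure of its interval. Short steps therefore contribute at most $2\Lambda K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prev}]
Lemma~\ref{lem:feas} shows that the speeds are valid and the deadlines are met. Lemmas~\ref{lem:rest} and~\ref{lem:amort} give $E_n\le C'+(2m+4\Lambda+12)K$. For $K\ge2$, inequality~\eqref{eq:K} reads $(K-1)!\le n$, so $K=O(\log n/\log\log n)$. Now apply Lemma~\ref{lem:over}.
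\end{proof}

\section{Power Optimization: the Blind Case}\label{sec:blind}

\subsection{Overview}

A blind policy must choose the speed of step $j$ without knowing $W(x_j)$. If $W$ jumps just below $x_j$, an economical speed may miss the deadline. Full speed is safe, but we can afford it only a constant number of times per round. We show that if the tolerance is halved in each round, one observation from the preceding climb certifies an economical speed for all but four steps.

\subsection{Proposed Policy}

The \emph{proposed blind policy} follows the schedule of Section~\ref{sec:sched} with $\delta_k:=2^{-k}$. In each iteration it completes the work, thereby learns the workload, computes the scheduled delay, and waits until that delay has elapsed.

To specify the speeds, let primes refer to the climb of the preceding round. If that climb exists and $L'\ge2$, put
\[
b:=x'_{L'-2},\qquad v:=\rho'_{L'-2}.
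\]
Otherwise put $b:=0$. Step $j$ of the current climb is \emph{certified} if $x_j\le b$. Certified steps run at speed $v$. Of the last $1/\delta_k$ iterations of the round, all but the first run at speed $\rho$. Every other iteration runs at full speed.

\subsection{Feasibility}

\begin{lemma}[Validity of the speeds]\label{lem:valid}
Every iteration completes its work within its scheduled delay.
\end{lemma}
\begin{proof}
At full speed this is Lemma~\ref{lem:feas}. An iteration of a rest that runs at speed $\rho$ has workload $\rho\tau$. A certified step finishes at time $W(x_j)/v$. Since $x_j\le b$ and step $L'-2$ was not the last of its climb,
\[
W(x_j)/v\le W(b)/v=e^{-\delta_{k-1}}x'_{L'-1}<H .
\]
Since $v\ge\rho_j$, we also have $W(x_j)/v\le W(x_j)/\rho_j$. By~\eqref{eq:step}, the step finishes by time $x_{j+1}$.
\end{proof}

\subsection{Analysis}

\begin{thm}[Rate of the blind policy]\label{thm:blind}
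On every system with $\hat s<1$ and a given ceiling, the proposed blind policy is feasible and has error $O\bigl(\frac{\log n}{n}\bigr)$. More precisely,
\[
\POL(n)-\OPT(n)\le\frac{\lambda T}{n\wb}\Bigl(C+(2m+4\Lambda+15)(1+\log_2n)\Bigr),
\]
where $C$ depends only on $N_0$, $m$, and $\Lambda$.
\end{thm}

\begin{lemma}[Few uncertified steps]\label{lem:four}
A late climb has at most four uncertified steps.
\end{lemma}
\begin{proof}
Set $x_j:=H$ for $j>L$. We claim that two new steps get at least as far as one old step:
\begin{equation}\label{eq:two}
x_j\ge x'_i\ \text{ and }\ i<L'\quad\Longrightarrow\quad x_{j+2}\ge x'_{i+1}.
\end{equation}
This is clear if $x_{j+2}=H$. Otherwise, \eqref{eq:prog}, $\rho_j\le\rho'_i$, and $2\delta_k=\delta_{k-1}$ give
\[
x_{j+2}\ge e^{\delta_k}x_{j+1}=e^{2\delta_k}\frac{W(x_j)}{\rho_j}\ge e^{\delta_{k-1}}\frac{W(x'_i)}{\rho'_i}\ge x'_{i+1}.
\]

\emph{Case 1.} $L'=1$. Both climbs start at $u_m$, so~\eqref{eq:two} gives $x_2=H$. Hence $L\le2$.

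\emph{Case 2.} $L'\ge2$. Let $j$ be the first uncertified step, if there is one. Then $x_j>x'_{L'-2}$, and two applications of~\eqref{eq:two} give $x_{j+4}=H$. Hence $L\le j+4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Feasibility follows from Lemmas~\ref{lem:feas} and~\ref{lem:valid}. In a late round $k$, the speed $v$ of a certified step is a value of the record after the climb of round $k-2\ge k_0$. Lemma~\ref{lem:cover} gives $\ln(v/\hat s)\le4\delta_k$. By~\eqref{eq:log} and~\eqref{eq:prog}, the certified steps of the round have total overspeed at most $4\delta_k(\Lambda/\delta_k+1)\le4\Lambda+1$. By Lemma~\ref{lem:four}, the other steps add at most $4$. Lemma~\ref{lem:rest} now yields $E_n\le C'+(2m+4\Lambda+15)K$, and $K\le1+\log_2n$ by~\eqref{eq:K}. Lemma~\ref{lem:over} completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

Fix a strictly convex power function $P$. Let $\mathcal C$ be the class of systems with this $P$ in which $T=1$, $\wb=\frac18$, $\hat s\in[\frac14,\frac12]$, and $H=1$ is a ceiling of depth at most $3$. The constants in Theorems~\ref{thm:prev} and~\ref{thm:blind} are uniformly bounded over $\mathcal C$.

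The lower bounds hold even for more powerful policies. In this section a policy may know $P$, vary its speed within an iteration, and wait at power $P(0)$. A randomized policy is \emph{feasible on $\mathcal C$} if, on each system in $\mathcal C$, it meets all deadlines almost surely.

\begin{thm}[Tightness of the three rates]\label{thm:lb}
There are $c>0$ and $n_0$, depending only on $P$, such that the following hold.
\begin{enumerate}
\item[(a)] On some system in $\mathcal C$, every infinite feasible trace has error at least $c/n$ for all sufficiently large $n$.
\item[(b)] For $n\ge n_0$, every preview policy that is feasible on $\mathcal C$ has expected error at least $\frac{c\log n}{n\log\log n}$ on some system in $\mathcal C$ whose relation is $1$-Lipschitz.
\item[(c)] For $n\ge n_0$, every blind policy that is feasible on $\mathcal C$ has expected error at least $\frac{c\log n}{n}$ on some system in $\mathcal C$ whose relation takes two values.
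\end{enumerate}
In (b) and (c), the policy is given $H=1$, may be randomized, and may know $n$; the system may depend on the policy and on $n$.
\end{thm}

\subsection{Preliminaries}

Let $\mu:=P'_+(\hat s)$, where $P'_+$ is the right derivative. On $\mathcal C$ we have $0<P'_+(\frac14)\le\mu\le P'_+(\frac12)<\infty$. The function $D(s):=P(s)-P(\hat s)-\mu(s-\hat s)$ is convex and nonnegative, and it is positive and increasing on $(\hat s,1]$. Consider $n$ feasible iterations of total duration $S$, with speed $s(y)$ at time $y$. Define their \emph{waste} as
\[
G_n:=\int_0^SD(s(y))\,dy+\mu\sum_{i<n}\bigl(W(t_i)-\hat st_i\bigr).
\]
All terms are nonnegative. Since $\int_0^Ss(y)\,dy\ge\sum_{i\le n}w_i$, we have
\begin{equation}\label{eq:waste}
S\bigl(\POL(n)-P(\hat s)\bigr)\ge G_n+\mu(w_1-\hat st_n).
\end{equation}

\begin{lemma}[From waste to power]\label{lem:waste}
Suppose that a system in $\mathcal C$ has a delay $t^*$ with $\sigma(t^*)=\hat s$ and $w_1\le W(t^*)$. Then every feasible trace has error at least $(G_n-8\mu)/n$.
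\end{lemma}
\begin{proof}
The trace with constant delay $t^*$ needs no speed above $\hat s$, so $\OPT(n)\le P(\hat s)$. By~\eqref{eq:waste}, the error is at least $G_n/S-\mu/S$. Finally, $n/8\le S\le n$.
\end{proof}

In each system below, $w_1$ is the least value of $W$, and the descent from $H=1$ reaches $w_1$ by $u_3$. Hence $R=[w_1,1]$, and $1$ is a ceiling of depth at most $3$. The infimum $\hat s$ will be attained and will lie in $[\frac14,\frac12]$. These systems thus belong to $\mathcal C$, and Lemma~\ref{lem:waste} applies to them.

\subsection{Preview Policies}

We use two separated intervals of equally good delays. A policy that often moves between them pays for the moves. A policy that rarely does so is slow to find an improvement hidden in one of them.

\begin{proof}[Proof of Theorem~\ref{thm:lb}(b)]
Let $w_1:=\frac18$, $A:=[\frac14,\frac12]$, $B:=[\frac34,1]$, and
\[
W_0(t):=\begin{cases}
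1/8,&t<1/4,\\
t/2,&t\in A\cup B,\\
\min\{t-1/4,\ 3/8\},&1/2<t<3/4.
\end{cases}
\]
Here $\hat s=\frac12$, and the descent is $1,\frac12,\frac14,\frac18$. Let $K$ be the largest integer with $K^K<n$, so that $K=\Theta(\log n/\log\log n)$. By Lemma~\ref{lem:waste}, it suffices to find a system with $\mathbb E\,G_n=\Omega(K)$.

For $0\le k<K$, \emph{epoch} $k$ consists of the iterations $i$ with $K^k<i\le K^{k+1}$. Run the policy on $W_0$, and call an epoch \emph{mixed} if it has a delay in $A$ and a delay in $B$.

\emph{Case 1.} Every epoch is mixed with probability at least $\frac12$. Consider indices $p<q<n$ with $t_p\in B$ and $t_q\in A$. If a delay between them lies in $[\frac9{16},\frac{11}{16}]$, it adds at least $\mu/32$ to the waste, because $W_0(t)-t/2\ge\frac1{32}$ on that interval. Otherwise, some $i\in(p,q]$ has $t_{i-1}>\frac{11}{16}$ and $t_i<\frac9{16}$. Iteration $i$ then has workload at least $\frac38$, so it lasts at least $\frac38$ and has average speed at least $\frac23$. By Jensen's inequality it adds at least $\frac38D(\frac23)$.

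If $Q$ epochs are mixed, pairing them in order yields $\lfloor Q/2\rfloor$ disjoint ranges $[p,q]$ of this kind. Since $\mathbb E\,Q\ge K/2$, we obtain $\mathbb E\,G_n=\Omega(K)$ on $W_0$.

\emph{Case 2.} Some epoch $k$ is mixed with probability less than $\frac12$. Then one of the intervals $A$ and $B$ is avoided throughout epoch $k$ with probability at least $\frac14$. Divide that interval into $8K^k$ open cells of length $2\eta$, where $\eta:=1/(64K^k)$. The first $K^k$ delays meet at most $K^k$ cells, so they meet some cell $I=(a,a+2\eta)$ with probability at most $\frac18$. Thus, with probability at least $\frac18$, none of the first $K^{k+1}$ delays lies in $I$.

Let $W_I$ agree with $W_0$ outside $I$, and put
\[
W_I(t):=\max\{a/2,\ t-a/2-\eta\}\qquad\text{for }t\in I .
\]
This relation is nondecreasing and $1$-Lipschitz, and $\frac18\le W_I\le W_0$. Its target speed is attained at $a+\eta$ and equals
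\[
\hat s_I=\frac{a}{2(a+\eta)}\in\Bigl[\frac14,\ \frac12-\frac\eta2\Bigr].
\]
With the same random choices, the runs on $W_0$ and $W_I$ coincide until a delay falls in $I$. So on $W_I$, too, the first $K^{k+1}$ delays avoid $I$ with probability at least $\frac18$. Each of these delays then satisfies $W_I(t)-\hat s_It\ge t\eta/2\ge\eta/16$. Therefore, on $W_I$,
\[
\mathbb E\,G_n\ge\frac18\,\mu K^{k+1}\,\frac{\eta}{16}=\frac{\mu K}{8192}.\qedhere
\]
\end{proof}

\subsection{Blind and Informed Policies}

For $\theta\in[\frac78,1)$, let $w_1:=\frac14$, and let $W_\theta(t)$ equal $\frac14$ for $t\le\theta$ and $\frac34$ for $t>\theta$. The descent is $1,\frac34,\frac14$, and $\hat s=1/(4\theta)\in(\frac14,\frac27]$. A good policy must locate $\theta$, and the deadline makes a blind policy pay for every bit that it learns.

\begin{proof}[Proof of Theorem~\ref{thm:lb}(c)]
Fix the random choices of the policy. Almost surely, the resulting deterministic policy is feasible for all rational $\theta$. Each workload after the first reveals whether $\theta\ge t_i$ or $\theta<t_i$. The values of $\theta$ that produce a given finite sequence of workloads therefore form an interval $[a,a')$. If nonempty, it contains a rational number. By induction on the iterations, the policy is thus feasible for all $\theta$.

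Call an iteration \emph{ambiguous} if both workloads are consistent with the observations that precede it. The policy cannot tell them apart until it has done $\frac14$ unit of work. It must do so by time $\frac12$, since another $\frac12$ unit may remain. This part of the iteration lasts at least $\frac14$ and has average speed at least $\frac12$. Whichever workload occurs, Jensen's inequality shows that the iteration adds to the waste at least
\[
\tfrac14D(\tfrac12)\ \ge\ c_0:=\tfrac14\int_{2/7}^{1/2}\bigl(P'_+(s)-P'_+(\tfrac27)\bigr)\,ds\ >\ 0 .
\]

A run of $n$ iterations is determined by the outcomes of its ambiguous iterations. The runs are thus the leaves of a binary tree, and at most $2^q$ of them have at most $q$ ambiguous iterations. Take $q:=\lfloor\frac14\log_2n\rfloor$. Every other run has $G_n\ge c_0q$.

Now consider one of these at most $2^q$ runs, with interval $[a,a')$, and let $\theta\in[a+n^{-1/2},a')$. Each $t_i$ with $i<n$ is either at most $a$ or greater than $\theta$. Hence
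\[
W_\theta(t_i)-\hat st_i\ge\min\Bigl\{\frac{\theta-a}{4\theta},\ \frac34-\frac27\Bigr\}\ge\frac1{4\sqrt n}.
\]
Outside a set of $\theta$ of length at most $2^qn^{-1/2}\le n^{-1/4}$, we therefore have
\[
G_n\ge\min\Bigl\{c_0q,\ \frac{\mu(n-1)}{4\sqrt n}\Bigr\}=\Omega(\log n).
\]
Averaging over a uniform $\theta\in[\frac78,1)$ and over the random choices, we find a $\theta$ with $\mathbb E\,G_n=\Omega(\log n)$. Lemma~\ref{lem:waste} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(a)]
Take $\theta=\frac78$, so that $\hat s=\frac27$, and consider an infinite feasible trace. If infinitely many delays exceed $\theta$, then $G_n\to\infty$. Otherwise, $w_1-\hat st_n\ge0$ for all large $n$. In both cases,~\eqref{eq:waste} gives $\POL(n)\ge P(\frac27)$ for all large $n$. On the other hand, the $n$ delays $\theta,\ldots,\theta,1$ use the speeds $\frac27,\ldots,\frac27,\frac14$ and have total duration at most $n$. Hence $\OPT(n)\le P(\frac27)-\bigl(P(\frac27)-P(\frac14)\bigr)/n$.
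\end{proof}

\section{Limits to Weakening the Assumptions}\label{sec:ass}

We return to the model of Section~\ref{sec:model}, with $T=1$ and any strictly increasing $P$. The proofs in Section~\ref{sec:inf} show that $\OPT(n)\to P(\hat s)$.

\subsection{Dropping the Ceiling}

\begin{obs}[Exploration can be irreversible]
There are two systems with $W(T)<T$ such that every feasible preview policy that is given no ceiling fails to be asymptotically optimal on one of them with probability at least $\frac12$.
\end{obs}
\begin{proof}
Let $w_1:=\frac1{16}$, and let $W(t)$ equal $\frac1{16}$ for $t\le\frac18$ and $\beta$ otherwise. Then $\hat s=\frac14$ for $\beta=\frac14$, and $\hat s=\frac12$ for $\beta=\frac34$. The event that some delay exceeds $\frac18$ has the same probability in both systems. If it occurs and $\beta=\frac34$, all later speeds are at least $\frac34$. If it does not occur and $\beta=\frac14$, all speeds are at least $\frac12$.
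\end{proof}

\subsection{Dropping the Ability to Wait}

\begin{obs}[Blind policies must wait]
Suppose that a blind policy never waits and, given $H=1$, is almost surely feasible on every system for which $1$ is a ceiling. Then on one such system it is almost surely not asymptotically optimal.
\end{obs}
\begin{proof}
Let $W(t):=\frac14+\frac t2$ and $w_1:=\frac14$, so that $\hat s=\sigma(1)=\frac34$. We show by induction that all speeds equal $1$ almost surely. The first does, since the initial workload could have been $1$. If $s_1=\cdots=s_i=1$, then $t_1<\cdots<t_i<\frac12$. For a rational $\beta\in(\frac12,1)$, change $W$ to the constant $\beta$ on $[t_i,1]$. The new relation is nondecreasing and gives the same observations so far. Its target speed is $\sigma(1)=\beta$, so $1$ is a ceiling. Feasibility forces $s_{i+1}\ge\beta$ for every such $\beta$, and hence $s_{i+1}=1$.
\end{proof}

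\section{Conclusion and Future Work}

Given a ceiling, the asymptotic optimality established in~\cite{AYH} does not require a profile of the delay-workload relation, even under hard deadlines. For strictly convex power functions, the worst-case price of learning the relation is a factor of order $\log n/\log\log n$ in the error if workloads are visible in advance, and of order $\log n$ if they are not.

Our results assume that $W$ is deterministic, fixed over time, and observed exactly. Random workloads, the other direction proposed in~\cite{AYH}, are not covered. The additive constants $C$ that we obtain also grow rapidly with the depth $m$, and we have not evaluated the policies experimentally. Their behavior on short horizons and under measurement noise is a natural next question.

\end{document}
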